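# Query by Committee, Adversarial Targets and Smooth Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Query by Committee* (QBC) algorithm asks for the label of a random instance when hypotheses sampled from the version space disagree on it. For linear separators in $\mathbb R^n$ and uniformly distributed instances, symmetry makes an adversarial target no harder than a random one [FGS]. We determine the price of an adversarial target when the symmetry is slightly broken, that is, when the instance density is only known to be at most $\gamma$ times the uniform density.

For every fixed $\gamma>1$ and $n\ge3$, QBC needs $\tilde\Theta(\epsilon^{-n})$ instances and $\tilde\Theta(\epsilon^{-(n-2)/2})$ labels to reach error $\epsilon$ in the worst case. From dimension five on, it therefore uses *more* labels than passive learning. No other prior improves the exponent for instances. We also find the exact exponents for committees of larger size.

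The usual stop-condition turns out to guarantee error $\tilde\Theta(\epsilon^{1/n})$, rather than the error $\gamma\epsilon$ stated in [FGS]. A positive lower bound on the density restores logarithmic label complexity for every target.

## 1 Introduction

An active learner reads unlabeled instances and pays only for the labels it requests. QBC [SOS92, FSST97] makes this decision by a vote. It keeps the *version space*, the set of hypotheses consistent with the labels received so far. Its *Gibbs* oracle samples from a prior conditioned on this set. With a committee of size $N\ge2$, one round is as follows:

1. Draw an instance $x$ from the instance distribution $\mu$.
2. Draw $N$ independent hypotheses from *Gibbs*.
3. **If** their predictions on $x$ are not unanimous, **then** request the label of $x$ and update the version space.

We call this filter $\mathrm{QBC}_N$. The classical algorithm has $N=2$. In the form given by Fine, Gilad-Bachrach and Shamir [FGS], it stops and outputs a *Gibbs* hypothesis once

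$$t_k=\frac{2\pi^2(k+1)^2}{3\epsilon\delta}\ln\frac{2\pi^2(k+1)^2}{3\delta}\tag{1}$$

consecutive rounds pass without a query, where $k$ is the current number of labels.

Freund et al. [FSST97] proved exponential label savings for linear separators under two assumptions: the target is drawn from the prior, and the distributions are nearly uniform. Fine et al. removed the first assumption for exactly uniform instances, by rotating one target onto another. They then proposed to relax uniformity as well.

**Definition 1 ([FGS]).** *Let $U$ be the uniform distribution. A distribution $\mu$ is $\gamma$-smooth if $\mu(E)\le\gamma U(E)$ for every measurable set $E$.*

Their Theorem 6 states that, for every target and every $\gamma$-smooth distribution, QBC returns a hypothesis of error at most $\gamma\epsilon$ with probability $1-\gamma\delta$. The proof applies smoothness to a set of entire samples. For samples of length $m$, however, the factor is $\gamma^m$ rather than $\gamma$. This leads to our question: how much of the symmetry argument survives when $\gamma$ is slightly larger than 1?

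Very little does. A smooth distribution may have a narrow gap, and the separators passing through the gap form a convex body which no label ever cuts. A target can hide in a corner of this body. A corner of length $\epsilon$ has volume about $\epsilon^{n-1}$, and an $\epsilon$ fraction of the instances separates it from the rest. The committee notices the corner only when these two rare events coincide.

### 1.1 Summary of Results

For $2\le N\le\epsilon^{-(n-1)}$ put

$$m_*=\frac{\epsilon^{-n}}N,\qquad k_*=\big(m_*\min\{m_*,N\}\big)^{\frac12-\frac1n}.\tag{2}$$

Fix $n\ge3$ and $\gamma>1$. In the worst case over targets and $\gamma$-smooth distributions, $\mathrm{QBC}_N$ with the uniform prior needs $\tilde\Theta(m_*)$ instances and $\tilde\Theta(k_*)$ labels (section 4). The tilde hides powers of $\log(1/\epsilon)$.

| Committee size | Instances | Labels |
|---|---|---|
| $2\le N\le\epsilon^{-n/2}$ | $\epsilon^{-n}/N$ | $\epsilon^{-(n-2)/2}$ |
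| $\epsilon^{-n/2}\le N\le\epsilon^{-(n-1)}$ | $\epsilon^{-n}/N$ | $(\epsilon^{-n}/N)^{1-2/n}$ |

The lower bounds allow any stopping and output rules, even rules that know $\mu$. The lower bound on instances holds for every prior.

Passive learning needs only $\tilde O(1/\epsilon)$ labels [BEHW89]. For $n\ge5$, QBC matches this only when the committee has about $\epsilon^{-n(n-3)/(n-2)}$ members or more.

In section 5 we determine the accuracy guaranteed by (1). It follows that Theorem 6 of [FGS] fails already in the plane. We then give a valid replacement for densities bounded on both sides.

Earlier lower bounds for linear separators, such as Dasgupta's $\Omega(1/\epsilon)$ [Das04], apply to all learners and so cannot exceed the passive rate. Tosh and Dasgupta stress that reducing prior mass differs from reducing error [TD17], and prove consistency of QBC for a fixed target in a finite class [TD18]. Gonen et al. [GSS13] give margin-dependent guarantees for greedy volume splitting on a pool. Sharma [Sha26] studies the role of full support in pool-based learning. He obtains the rate $\epsilon^{-(1-2/n)}$, which is our $k_*$ at the largest $N$, for disagreement-based learning of certain heavy-tailed distributions. We know of no earlier determination of the worst-case rates of QBC under smooth distributions.

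### 1.2 Mathematical Notation

Instances and hypotheses lie on the unit sphere $S\subset\mathbb R^n$, $n\ge2$, and $h(x)=\operatorname{sign}\langle h,x\rangle$. Only directions matter, so the unit ball would serve equally well. The distribution $\mu$ is always $\gamma$-smooth, so ties have probability zero and are ignored.

The target is $c$, the prior is $\mathcal P$, and $d(a,b)=\mu\{x:a(x)\ne b(x)\}$. The version space after $t$ rounds is $V_t$, with $V_0=S$. It is a finite intersection of open hemispheres. The *Gibbs* oracle is exact, and $C$ denotes an absolute constant which may change from line to line.

**Definition 2.** *A $\mathrm{QBC}_N$ learner runs the filter until some stopping time and outputs a classifier. The stopping time and the output may depend on $\mu$, on the history and on private randomness. The learner learns $\mu$ to accuracy $\epsilon$ within a given budget of instances (or labels) if, for every target, with probability at least $2/3$ it stops within the budget and its output has error at most $\epsilon$.*

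### 1.3 Preliminary Observations

For $a,b\in S$ we have the standard estimates

$$U\{x:a(x)\ne b(x)\}=\angle(a,b)/\pi,\qquad U\{x:|\langle a,x\rangle|\le\eta\}\le\sqrt n\,\eta.\tag{3}$$

Suppose $x$ splits a version space $V$ into parts of posterior mass $p\le\frac12$ and $1-p$. Let $q_V(x)$ be the probability that $x$ is queried, and let $\psi(p)=\min\{1,Np\}$. A query requires a member in the smaller part. It is forced if the first member is in the larger part and another member is in the smaller, which has probability at least $\frac12(1-e^{-Np/2})$. Hence

$$\psi(p)/6\le q_V(x)\le\psi(p).\tag{4}$$

We write $q_t$ for $q_{V_t}$.

### 1.4 Some Facts about Convex Bodies

We use four classical facts.

- A halfspace containing the centroid of a convex body contains at least $1/e$ of its volume [Grü60].
- Every convex body has an invertible linear image which lies between concentric balls of radii $1$ and $n$ [Joh48].
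- Surface area is monotone under inclusion of convex bodies. A convex body $P$ containing a unit ball has surface area at most $n\operatorname{Vol}(P)$ [Sch14].
- Let $F$ be a closed convex cone, with polar cone $F^\circ=\{u:\langle u,f\rangle\le0\ \forall f\in F\}$. Every $z$ is a sum of two orthogonal vectors, one in $F$ and one in $F^\circ$, and the latter has length $\operatorname{dist}(z,F)$ [Mor62].

## 2 Bounds on the Shallow Cuts of a Version Space

In this section the prior is uniform, $V$ is a version space, and $\nu=U(\cdot\mid V)$. For $E\subseteq S$ write $\widehat E=\{sh:0\le s\le1,\ h\in E\}$. Our first lemma says that few instances leave a given hypothesis in a very small minority.

**Lemma 1.** *Let $a\in V$ and $0<\rho<\frac12$. Outside a set of instances of $U$-measure at most $\rho$,*

$$\nu\{h:h(x)=a(x)\}\ge\rho^{n-1}/e.$$

*Proof.* Let $V'=\{h\in V:\angle(h,a)\le\rho\pi\}$. We begin with the usual Bishop–Gromov comparison. In polar coordinates about $a$, the map $(\theta,u)\mapsto(\rho\theta,u)$ sends $V\setminus\{-a\}$ injectively into $V'$. Its Jacobian is $\rho(\sin\rho\theta/\sin\theta)^{n-2}\ge\rho^{n-1}$. Thus $\nu(V')\ge\rho^{n-1}$.

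The set $\widehat{V'}$ is convex, and its centroid $g$ satisfies $\angle(g,a)\le\rho\pi$. If $x$ does not separate $a$ from $g$, then the side of $a$ contains at least $1/e$ of $V'$. By (3), the remaining instances have measure at most $\rho$. □

**Corollary 1.** *If $a,b\in V$ and $\int_{a(x)\ne b(x)}q_V\,d\mu\le y$, then*

$$d(a,b)\le36\max\{y,\ \gamma(y/N)^{1/n}\}.$$

*Proof.* Let $d=d(a,b)>0$, and apply Lemma 1 to $a$ and to $b$ with $\rho=d/(4\gamma)$. On a part of their disagreement set of $\mu$-measure at least $d/2$, both sides have mass at least $\rho^{n-1}/e$. By (4), $y\ge\frac d{36}\min\{1,N(d/4\gamma)^{n-1}\}$. Now solve for $d$. □

The next lemma bounds the union of all shallow cuts. For the volume of a convex body, this is the *wet part* estimate of Bárány and Larman [BL88]. We need it for measures with no convexity property, and obtain it by the covering method of Dudley [Dud74].

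**Lemma 2.** *Let $\sigma$ be a measure on $\mathbb R^n$ of total mass at most $A$. Suppose that for every closed convex cone $F$ and every $0<\eta<1$,*

$$\sigma\{z:0<\operatorname{dist}(z,F)\le\eta\|z\|\}\le A\eta.\tag{5}$$

*Let $W$ be a union of open halfspaces through the origin, each of measure at most $\tau>0$. Then $\sigma(W)\le392A^{1-2/n}\tau^{2/n}$.*

*Proof.* Put $\rho=14(\tau/A)^{1/n}$. The claim is that $\sigma(W)\le2A\rho^2$, so assume $\rho<1$. Write $H_u=\{z:\langle z,u\rangle>0\}$.

The complement $F$ of $W$ is a closed convex cone, and $F^\circ$ is the closed conic hull of the normals of the given halfspaces. If $u$ is in their conic hull, then by Carathéodory's theorem $H_u$ is covered by at most $n$ of the given halfspaces. By Fatou's lemma, $\sigma(H_u)\le n\tau$ for every $u\in F^\circ$.

Consider the pairs $(f,u)$ of orthogonal unit vectors with $f\in F$ and $u\in F^\circ$. Choose a maximal $\rho$-separated set of such pairs in $\mathbb R^{2n}$, and let $J$ be its size. Any two pairs satisfy $\langle f,u'\rangle\le0$ and $\langle f',u\rangle\le0$. So for $\alpha,\beta,\alpha',\beta'\ge1$,

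$$\|\alpha f+\beta u-\alpha'f'-\beta'u'\|^2\ge(\alpha-\alpha')^2+(\beta-\beta')^2+\|f-f'\|^2+\|u-u'\|^2.$$

Let $\alpha,\beta$ run over a grid of step $\rho$ in $[1,2]$. We get at least $J\rho^{-2}$ points which are $\rho$-separated and lie in a ball of radius 3. Comparing volumes gives $J\le7^n\rho^{2-n}$.

Now let $\operatorname{dist}(z,F)>\rho^2\|z\|$. If $z\notin F^\circ$, then $z=\alpha f+\beta u$ for some pair, with $\alpha>0$ and $\beta>\rho^2\alpha$. Take a chosen pair $(f',u')$ within distance $\rho$ of it. Then $\langle u,u'\rangle\ge\frac12$, and

$$-\langle f,u'\rangle\le\langle f-f',u-u'\rangle\le\rho^2/2.$$

Hence $z\in H_{u'}$. The nonzero points of $F^\circ$ are covered by at most $3^n$ further halfspaces $H_{u'}$, with $u'$ in a maximal 1-separated subset of $F^\circ\cap S$. Therefore

$$\sigma(W)\le A\rho^2+n\tau(7^n\rho^{2-n}+3^n)\le A\rho^2+14^n\tau\rho^{2-n}=2A\rho^2.\qquad\square$$

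**Corollary 2.** *Let $W$ be a union of open hemispheres, each of $\sigma$-measure at most $\tau$.*

1. *If $\sigma=\nu$, then $\sigma(W)\le Cn^2\tau^{2/n}$.*
2. *If $\sigma\le2\gamma U$, then $\sigma(W)\le C\gamma n\tau^{2/n}$.*

*Proof.* Let $P$ be a convex body which contains a unit ball and lies within distance $R$ of the origin. Each level set of $\operatorname{dist}(\cdot,F)$ at a positive level meets $P$ in area at most the surface area of $P$. By the coarea formula, normalized volume on $P$ satisfies (5) with $A=nR$.

For part 1, take a linear image of the closure of $\widehat V$ as in section 1.4. It contains the origin, so $R=2n$ suffices. Linear maps preserve volume ratios and halfspaces through the origin, so Lemma 2 applies.

For part 2, take the unit ball. The sets in (5) are cones, so $U$ satisfies (5) with $A=n$. Thus $\sigma$ satisfies it with $A=2\gamma n$. □

## 3 Hiding the Target in a Corner

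Fix $n\ge2$, $\gamma>1$ and a prior $\mathcal P$. In this section and in App. B, the symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $n$ and $\gamma$. The accuracy $\epsilon$ is small in terms of $n$ and $\gamma$.

Choose an invertible matrix $M$ whose columns are unit vectors so close to each other that

$$U\{x:M^{\mathsf T}x\in\pm\mathbb R^n_+\}\ge1/\gamma.$$

Represent the hypothesis $Mh$ by $h$, and the instance $x$ by $M^{\mathsf T}x$. This preserves labels. From now on we use these coordinates and identify a vector with its ray. For both hypotheses and instances, a cone $E$ has $U(E)\asymp\operatorname{Vol}(E\cap[-1,1]^n)$. Replacing $M$ by $OM$, for a rotation $O$, changes only the way $\mathcal P$ looks in these coordinates.

Write hypotheses as $h=(y,h_n)$ with $y\in\mathbb R^{n-1}$. For small $s>0$ define

$$K=\{(y,1):y\ge0,\ \|y\|\le1\},\qquad K^*=\{x:\langle h,x\rangle\ge0\ \ \forall h\in K\},$$

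$$B=\{(u,-\beta):0<\max_iu_i\le2\min_iu_i,\ \ 0<\beta<s\min_iu_i\}.$$

Let $D$ be either $\mathbb R^n_+$ or the larger cone $K^*$. Let $\mu$ be $U$ conditioned on $\pm(D\cup B)$. By the choice of $M$, it is $\gamma$-smooth. Since $x$ and $-x$ affect the version space in the same way, we regard $\mu$ as a measure on $D\cup B$, where $\mu\asymp U$.

The two candidate targets are

$$c_0=(0,\dots,0,1),\qquad c_1=(s,0,\dots,0,1).$$

Both label $D$ positive. On $B$, the target $c_0$ is negative and $c_1$ is positive. Since $\mu(B)\asymp s$, we may fix $s\asymp\epsilon$ with $d(c_0,c_1)=\mu(B)>2\epsilon$.

Run the filter forever with target $c_1$, and let $T_B$ be the first round in which an instance of $B$ is queried. Then $K\subseteq V_t$ for $t<T_B$. Couple this run to the run with target $c_0$ by using the same randomness. The runs coincide until the label of round $T_B$ arrives. Hence:

> $(*)$ A learner which stops before round $T_B$ has the same output in both runs, and its error exceeds $\epsilon$ in at least one of them.

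Hypotheses far from the corner $c_0$ can also trigger a query in $B$. The next lemma will show that they are usually eliminated first, whatever their prior mass.

**Lemma 3.** *Let $Z$ be a set of hypotheses. Let $E$ be a set of instances in the interior of $\mathbb R^n_+$ such that $\langle h,x\rangle<0$ on $Z\times E$. For any set $E'$ of instances, the expected number of rounds $t\le T_B$ in which the instance lies in $E'$ and some committee member lies in $Z$ is at most*

$$\frac{2\mu(E')}{\mathcal P(K)\,\mu(E)}.$$

*Proof.* Condition on the history before a round $t\le T_B$, and let $z$ be the posterior mass of $Z$. The event being counted has probability

$$\mu(E')\big(1-(1-z)^N\big)\le2\mu(E')\big(1-(1-z)^{N-1}\big).$$

Compare it with the event that the instance lies in $E$, the first member lies in $K$, and another member lies in $Z$. Since $K\subseteq V_{t-1}$, this event has probability at least $\mu(E)\mathcal P(K)(1-(1-z)^{N-1})$. It forces a query whose positive label removes all of $Z$, so it occurs at most once. Sum over $t$ and take expectations. □

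**Lemma 4.** *There is $b_0=b_0(n,\gamma)>0$ such that, for a suitable rotation $O$, we have $\mathcal P(K)\ge U(K)/2$ and*

$$\Pr[T_B\le m_0]\le\tfrac1{20},\qquad\text{where }m_0=\lfloor b_0\epsilon^{-n}/N\rfloor.$$

*Proof.* Normalize hypotheses by $\|h\|_\infty=1$. Let $R\ge2$ be a constant to be fixed below, take $\epsilon$ so small that $Rs<1$, and put $Z_0=\{(y,1):\|y\|_\infty\le Rs\}$.

Under a uniformly random rotation, the quantity

$$\mathcal P(K)-\frac{U(K)}2\cdot\frac{\mathcal P(Z_0)}{U(Z_0)}$$

has mean $U(K)/2$. Choose a rotation attaining at least this value. Then $\mathcal P(K)\ge U(K)/2$ and $\mathcal P(Z_0)\lesssim(Rs)^{n-1}$.

For $i<n$ and $r\in\{1,\frac12,\frac14,\dots\}$ with $r>Rs$, and also for $(i,r)=(n,1)$, define

$$Z_{i,r}=\{h:\|y\|_\infty\le r,\ h_i\le-r/(8n)\}.$$

We claim that these sets and $Z_0$ cover every $h$ which is negative on some $(u,-\beta)\in B$. Scale so that $\min_iu_i=1$; then $\langle u,y\rangle<s$.

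- If $\|y\|_\infty\le Rs$, then $h_n=\pm1$, so $h\in Z_0\cup Z_{n,1}$.
- Otherwise $\langle u,y\rangle<\|y\|_\infty/2$. As $1\le u_i\le2$, this forces $y_i\le-\|y\|_\infty/(4n)$ for some $i$. Then $h\in Z_{i,r}$ for the $r$ with $r/2<\|y\|_\infty\le r$.

Every hypothesis in $Z_{i,r}$ is negative on the following box of instances:

$$1\le x_i\le2,\qquad 0<x_j\le\frac1{16n^2}\ \ (j\ne i,n),\qquad 0<x_n\le\frac r{16n^2}\ \ (\text{if }i\ne n).$$

The cone over this box has $\mu$-measure $\gtrsim r$.

A query in $B$ requires a member voting negative. Apply Lemma 3 with $E'=B$ to each $Z_{i,r}$, and a union bound over rounds and members to $Z_0$. This gives

$$\Pr[T_B\le m_0]\lesssim\sum_{i,r}\frac sr+m_0N\mu(B)\mathcal P(Z_0)\lesssim\frac1R+R^{n-1}m_0Ns^n.$$

Choose first $R$ large and then $b_0$ small. □

## 4 Deriving the Main Results

We start with the upper bounds. Three probabilistic lemmas used in the proof are deferred to App. A.

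**Theorem 1.** *Let $\mu$ be $\gamma$-smooth, let $c$ be any target, and let $0<\delta<1$. Run $\mathrm{QBC}_N$ with the uniform prior for $m$ rounds, and put $\Lambda=n\ln(\gamma nNm/\delta)$. With probability at least $1-\delta$:*

- *every $h\in V_m$ has error at most $C\max\{\Lambda/m,\ \gamma(\Lambda/(Nm))^{1/n}\}$;*
- *the number of labels is at most $C\gamma\Lambda^4\,(m\min\{m,N\})^{\frac12-\frac1n}$.*

*In particular, for fixed $n,\gamma$ and $2\le N\le\epsilon^{-(n-1)}$, accuracy $\epsilon$ is reached with $\tilde O(m_*)$ instances and $\tilde O(k_*)$ labels.*

*Proof.* By Lemmas 5 and 6 there is a number $L$, with $1\le L\le C\Lambda$, such that the following hold with probability $1-\delta/2$:

$$\sum_{t<T}\int_{h(x)\ne c(x)}q_t\,d\mu\le L\quad\text{for all }T\le m\text{ and }h\in V_T,\tag{6}$$

$$\log_2\big(1/U(V_m)\big)\le L.\tag{7}$$

If $h\in V_m$, then some term of (6) with $T=m$ is at most $L/m$. Corollary 1 gives the error bound.

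We turn to the labels. Let $w_T(x)$ be the fraction of $V_T$ which mislabels $x$. A query with $w_T(x)>\frac12$ removes more than half of the version space, so by (7) there are at most $L$ such queries. Round $T+1$ makes a query of the other kind with conditional probability

$$R_T=\int_{w_T\le1/2}q_T\,d\mu.$$

By Lemma 7 it suffices to bound $\sum_{T<m}R_T$.

Group the times $T$ into at most $L+1$ epochs, according to the value of $\lfloor\log_2(1/U(V_T))\rfloor$. Suppose $T$ has $\ell\ge1$ predecessors in its epoch, and put $\eta=24L/\ell$. For $\tau\in\{\frac12,\frac14,\dots\}$ let

$$G=\{x:\tau/2<w_T(x)\le\tau\}.$$

For each predecessor $t$ we have $U(V_T)>U(V_t)/2$. So every $x\in G$ leaves more than a fraction $\tau/4$ of $V_t$ on each side, and $q_t(x)\ge\psi(\tau)/24$. Now (6) gives

$$\mu\{x\in G:h(x)\ne c(x)\}\le\eta/\psi(\tau)\quad\text{for every }h\in V_T.\tag{8}$$

We use (8) twice, once in the space of hypotheses and once in the space of instances. (Balancing primal against dual caps is familiar from polytope approximation [AFM12].)

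First, integrate (8) over a uniform $h\in V_T$. The integral of the left side is at least $\tau\mu(G)/2$. The integrand vanishes outside the union of the hemispheres $\{h:c(x)\langle h,x\rangle<0\}$, $x\in G$, each of posterior mass at most $\tau$. By part 1 of Corollary 2,

$$\tau\mu(G)\le Cn^2\tau^{2/n}\,\eta/\psi(\tau).\tag{9}$$

Second, let $\sigma$ be the image of $\mu|_G$ under $x\mapsto-c(x)x$. Then $\sigma\le2\gamma U$. By (8), each hemisphere $\{z:\langle h,z\rangle>0\}$ with $h\in V_T$ has $\sigma$-measure at most $\eta/\psi(\tau)$. These hemispheres cover the image of $G$, because $w_T>0$ on $G$. By part 2 of Corollary 2,

$$\mu(G)\le C\gamma n\,(\eta/\psi(\tau))^{2/n}.\tag{10}$$

Put $\kappa=1-2/n$. From (4), (9) and (10),

$$\int_Gq_T\,d\mu\le\psi(\tau)\mu(G)\le C\gamma n^2\,\eta\,\min\{\tau^{-\kappa},\ (N\tau/\eta)^\kappa,\ \eta^{-\kappa}\}.$$

The geometric mean of the first two entries is $(N/\eta)^{\kappa/2}$, and $1/\eta\le m$. So the minimum is at most $Q=(m\min\{m,N\})^{\kappa/2}$.

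Instances with $w_T\le1/(Nm)$ contribute at most $1/m$ to $R_T$. The others are covered by at most $\log_2(Nm)$ values of $\tau$. Bound $R_T$ by 1 at the first time of each epoch, and sum $\eta=24L/\ell$ over the remaining times:

$$\sum_{T<m}R_T\le1+(L+1)\big(1+C\gamma n^2LQ\log_2(Nm)(1+\ln m)\big)\le C\gamma\Lambda^4Q.$$

For the last assertion of the theorem, note that $m_*\ge1/\epsilon$, and take $m$ to be a sufficiently large multiple of $m_*\ln(1/\epsilon)$. □

Both bounds are tight up to the logarithms.

**Theorem 2.** *For $n\ge2$ and $\gamma>1$ there are $b,\epsilon_0>0$ such that the following hold whenever $\epsilon<\epsilon_0$ and $2\le N\le\epsilon^{-(n-1)}$.*

- *For every prior, there is a $\gamma$-smooth $\mu$ which no $\mathrm{QBC}_N$ learner with that prior learns to accuracy $\epsilon$ within $b\,m_*$ instances.*
- *If $n\ge3$ and the prior is uniform, there is a $\gamma$-smooth $\mu$ which no $\mathrm{QBC}_N$ learner learns to accuracy $\epsilon$ within $b\,k_*$ labels, however many instances it reads.*

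*Proof.* Use the construction of section 3 with $D=K^*$. A learner satisfying Definition 2 succeeds in both coupled runs with probability at least $1/3$.

Suppose the budget is $b_0m_*$ instances. By $(*)$, success in both runs implies $T_B\le m_0$. By Lemma 4 this has probability at most $1/20$, a contradiction.

For labels we use Lemma 8 of App. B, which shows that the round part of $K$ keeps attracting queries while the corner goes unnoticed. Together with Lemma 4, it gives an event of probability at least $17/20$ on which $T_B>m_0$ and the first $m_0$ rounds contain more than $b_1k_*$ queries. On this event, a learner using at most $b_1k_*$ labels stops before round $T_B$. By $(*)$, success in both runs has probability at most $3/20$, again a contradiction. Take $b=\min\{b_0,b_1\}$. □

## 5 The Stop-Condition and the Smoothness Assumption - Revisited

We return to the classical algorithm and ask what a long run of unanimous votes certifies.

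**Theorem 3.** *Run $\mathrm{QBC}_2$ with the stop-condition (1), where $0<\epsilon,\delta<1$.*

1. *For the uniform prior, every $\gamma$-smooth $\mu$ and every target, the probability of stopping with error greater than $36\gamma(\epsilon\delta)^{1/n}$ is at most $\delta$.*
2. *Fix $n\ge2$, $\gamma>1$ and $\delta$. For all sufficiently small $\epsilon$ and every prior, there are a $\gamma$-smooth $\mu$ and a target for which, with probability at least $2/5$, the algorithm stops with error greater than $\epsilon^{1/n}/\ln^4(1/\epsilon)$.*

*Proof.* Suppose that after $k$ labels the version space contains a hypothesis of error greater than $36\gamma(\epsilon\delta)^{1/n}$. By Corollary 1, each round until the next query makes a query with probability greater than $\epsilon\delta$. The probability of stopping at this stage is therefore at most

$$e^{-\epsilon\delta t_k}\le\frac{3\delta}{2\pi^2(k+1)^2}.$$

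Summing over $k$ proves part 1.

For part 2, use section 3 with $D=\mathbb R^n_+$ and with $\epsilon'=\epsilon^{1/n}/\ln^4(1/\epsilon)$ in place of $\epsilon$. Then $m_0\asymp\epsilon^{-1}\ln^{4n}(1/\epsilon)$. Apply Lemma 4, Lemma 9 and Markov's inequality. With probability at least $9/10$, we have $T_B>m_0$ and the first $m_0$ rounds contain at most $k_1=O(\ln^n(1/\epsilon))$ queries. For small $\epsilon$,

$$\sum_{k\le k_1}\lceil t_k\rceil=O\big(\epsilon^{-1}\ln^{3n+1}(1/\epsilon)\big)<m_0.$$

So on this event the algorithm stops before round $T_B$. By $(*)$, for one of the two targets it stops with error greater than $\epsilon'$ with probability at least $9/20$. □

Taking $\delta=1/(3\gamma)$ and $\epsilon$ small in part 2 contradicts Theorem 6 of [FGS]. Their symmetry argument for exactly uniform instances is unaffected.

Our hard distributions vanish on part of the sphere. If the density is also bounded below, an adversarial target is harmless. For the splitting algorithm, such robustness is known from [Das05].

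**Theorem 4.** *In the setting of Theorem 1, suppose also that $\mu\ge\lambda U$ with $\lambda>0$. With probability at least $1-\delta$, the number of labels is at most $Cn^{3/2}(\gamma/\lambda)\Lambda$, and every $h\in V_m$ has error at most $Cn(\gamma/\lambda)\Lambda/m$.*

*Proof.* Let $V\ne S$ be a version space of angular diameter $\Delta$, and let $g$ be the centroid of $\widehat V$. By convexity there is $a\in V$ with $\angle(a,g)=\Delta/3$. The set $\frac1na+(1-\frac1n)\widehat V$ lies in $\widehat V$ and has at least a quarter of its volume. Its centroid $g'$ has norm at most 1 and lies at distance $\sin(\Delta/3)/n$ from the line through $g$. Hence $\angle(g,g')\ge\Delta/(4n)$.

An instance separating $g$ from $g'$ leaves at least $1/(4e)$ of $V$ on each side. By (3) and (4), a round therefore removes at least $1/(4e)$ of $V$ with probability at least $\lambda\Delta/(Cn)$. The same holds for $V=S$, which every instance bisects.

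By Lemma 6 there are at most $C\Lambda$ such rounds. Lemma 7 then shows that the diameters $\Delta_t$ of the version spaces $V_t$ satisfy

$$\sum_{t<m}\Delta_t\le Cn\Lambda/\lambda.$$

The diameters are non-increasing, and $d(h,c)\le\gamma\Delta_m$ on $V_m$. This gives the error bound.

A query in round $t+1$ requires $|\langle c,x\rangle|\le\Delta_t$, which has probability at most $\gamma\sqrt n\,\Delta_t$. A second use of Lemma 7 bounds the number of labels. Each of the three lemma applications is made with failure probability $\delta/3$. □

## 6 Conclusions and Further Research

The *Gibbs* oracle weighs a part of the version space by its volume, whereas its contribution to the worst-case error is governed by its length. Symmetry, or a two-sided bound on the density, keeps the two in step. Smoothness alone does not, and the resulting exponents grow linearly with the dimension. This loss occurs with exact sampling, so faster random walks cannot remove it.

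Several points remain open. Our upper and lower bounds differ by logarithmic factors. The lower bounds fix $n$ and let $\epsilon$ tend to zero, so they do not decide whether QBC needs superpolynomially many instances when $\epsilon$ and $\gamma$ are constant and $n$ grows. Finally, our lower bound on labels concerns the uniform prior, and we have not determined the best label exponent over all priors.

## References

[AFM12] S. Arya, G. D. da Fonseca, and D. M. Mount. Polytope approximation and the Mahler volume. *SODA*, 2012.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[BL88] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

[Das04] S. Dasgupta. Analysis of a greedy active learning strategy. *NIPS*, 2004.

[Das05] S. Dasgupta. Coarse sample complexity bounds for active learning. *NIPS*, 2005.

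[Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[FGS] S. Fine, R. Gilad-Bachrach, and E. Shamir. Learning using query by committee, linear separation and random walks. The Hebrew University. (Theorem numbers refer to the version with this title.)

[FSST97] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28, 1997.

[Grü60] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

[GSS13] A. Gonen, S. Sabato, and S. Shalev-Shwartz. Efficient active learning of halfspaces: an aggressive approach. *JMLR*, 14, 2013.

[HW87] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[Joh48] F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

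[Mor62] J. J. Moreau. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *C. R. Acad. Sci. Paris*, 255, 1962.

[Sch14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge Univ. Press, 2014.

[Sha26] D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

[SOS92] H. S. Seung, M. Opper, and H. Sompolinsky. Query by committee. *COLT*, 1992.

[TD17] C. Tosh and S. Dasgupta. Diameter-based active learning. arXiv:1702.08553, 2017.

[TD18] C. Tosh and S. Dasgupta. Structural query-by-committee. arXiv:1803.06586, 2018.

## A Lemmas for the Upper Bounds

The first lemma is a sequential form of the ε-net argument [HW87]: a hypothesis cannot survive many chances of being eliminated.

**Lemma 5.** *With probability at least $1-\delta$, (6) holds with $L=n\ln(3\gamma\sqrt n\,m)+\ln(1/\delta)+1$.*

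*Proof.* Let $\eta=1/(\gamma\sqrt n\,m)$, and cover $S$ by at most $(3/\eta)^n$ balls of radius $\eta$ with centers in $S$. For a center $z$ put $E_z=\{x:c(x)\langle z,x\rangle<-\eta\}$. Since $(1-y)e^y\le1$, the process

$$\mathbf 1[\text{no query in }E_z\text{ during the first }T\text{ rounds}]\cdot\exp\Big(\sum_{t<T}\int_{E_z}q_t\,d\mu\Big)$$

is a nonnegative supermartingale starting at 1. By the maximal inequality and a union bound, with probability $1-\delta$ none of these processes ever exceeds $(3/\eta)^n/\delta$.

Let $h\in V_T$, and take a center with $\|h-z\|\le\eta$. A query in $E_z$ would have removed $h$, so the indicator equals 1. Every instance mislabeled by $h$ lies in $E_z$ or satisfies $|\langle z,x\rangle|\le\eta$. By (3), the latter set has $\mu$-measure at most $1/m$, so it adds at most 1 to the sum. □

**Lemma 6.** *With probability at least $1-\delta$, we have $U(V_m)\ge\big(\delta/(\pi\gamma\sqrt n\,m)\big)^{n-1}$.*

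*Proof.* Let $\zeta=\delta/(\gamma\sqrt n\,m)$. By (3), with probability $1-\delta$ all $m$ instances satisfy $|\langle c,x\rangle|>\zeta$. Then $V_m$ contains the cap of angular radius $\zeta$ about $c$. The comparison in the proof of Lemma 1, with $V=S$, shows that this cap has measure at least $(\zeta/\pi)^{n-1}$. □

**Lemma 7.** *Let $Y$ count how many of $m$ adapted events occur, and let $Y'$ be the sum of their conditional probabilities given the past. Each of the inequalities $Y\le2(Y'+\ln\frac1\delta)$ and $Y'\le2(Y+\ln\frac1\delta)$ holds with probability at least $1-\delta$.*

*Proof.* As $1+p\le e^p$ and $1-p/2\le e^{-p/2}$, successive conditioning shows that $2^Ye^{-Y'}$ and $2^{-Y}e^{Y'/2}$ both have expectation at most 1. Apply Markov's inequality. □

## B Lemmas for the Lower Bounds

We keep the notation of section 3, with the rotation and the number $m_0$ from Lemma 4. The target is $c_1$. We assume $N\le\epsilon^{-(n-1)}$, so that $m_0\asymp m_*$ tends to infinity as $\epsilon\to0$.

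**Lemma 8.** *Let $n\ge3$, $D=K^*$ and $\mathcal P=U$. There is $b_1=b_1(n,\gamma)>0$ such that*

$$\Pr[T_B>m_0\text{ and the first }m_0\text{ rounds contain at most }b_1k_*\text{ queries}]\le\tfrac1{10}.$$

*Proof.* Let $\Theta$ be the set of unit vectors $\theta\in\mathbb R^{n-1}$ whose coordinates are all at least $1/n$. It has positive surface measure. Put $r=1/(2n)$. For $\theta\in\Theta$, the ball $B_\theta$ of radius $r$ about $(1-r)\theta$ satisfies $B_\theta\times\{1\}\subseteq K$.

For small $\rho>0$ let $z_\theta=((1+\rho)\theta,1)$. We show that most of these hypotheses are removed, and that each query removes only a few of them.

Let $Y_\theta$ be the set of midpoints between $z_\theta$ and the points $(y,1)$ with $y\in B_\theta$ and $\langle y,\theta\rangle\ge1-\rho/4$. Let $E_\theta\subseteq K^*$ be the cone over

$$\{(-u,a):\|u\|=1,\ \|u-\theta\|\le\sqrt\rho/20,\ 1<a<1+\rho/4\}.$$

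Both sets have width of order $\rho$ in one direction and of order $\sqrt\rho$ in $n-2$ directions. Thus $U(Y_\theta)\gtrsim\rho^{n/2}$ and $\mu(E_\theta)\gtrsim\rho^{n/2}$.

If $(g,1)\in Y_\theta\cup\{z_\theta\}$, then $\langle g,\theta\rangle\ge1+3\rho/8$, and the component of $g$ orthogonal to $\theta$ has length at most $\sqrt\rho$. So for $u$ as above,

$$\langle u,g\rangle\ge(1-\rho/800)(1+3\rho/8)-\rho/20>1+\rho/4.$$

Hence $z_\theta$ and all of $Y_\theta$ are negative on $E_\theta$.

Suppose that $t\le T_B$ and $z_\theta\in V_{t-1}$. By convexity, $Y_\theta\subseteq V_{t-1}$. Round $t$ removes $z_\theta$ if the instance is in $E_\theta$, the first member is in $K$, and another member is in $Y_\theta$. This has probability $\gtrsim\rho^{n/2}\min\{1,N\rho^{n/2}\}$. Define $\rho$ by

$$\rho^{n/2}=A\,(m_0\min\{m_0,N\})^{-1/2},$$

where $A=A(n,\gamma)\ge1$ is large. Then $\rho\to0$ as $\epsilon\to0$, and $m_0\rho^{n/2}\min\{1,N\rho^{n/2}\}\ge A$. So for a suitable $A$,

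$$\Pr[T_B>m_0\text{ and }z_\theta\in V_{m_0}]\le\tfrac1{20}\quad\text{for every }\theta\in\Theta.$$

By Fubini's theorem and Markov's inequality, the probability that $T_B>m_0$ and $z_\theta$ survives for more than half of $\Theta$ is at most $1/10$.

Finally, suppose that an instance $(-u,a)\in K^*$ removes $z_\theta$. Then $u\ne0$, and we may scale so that $\|u\|=1$. Since $B_\theta\times\{1\}\subseteq K$,

$$(1+\rho)\langle u,\theta\rangle\ge a\ge(1-r)\langle u,\theta\rangle+r.$$

This gives $\langle u,\theta\rangle\ge1-2n\rho$. So one query removes $z_\theta$ only for a set of $\theta$ of measure $\lesssim\rho^{(n-2)/2}$. Removing half of $\Theta$ takes $\gtrsim\rho^{-(n-2)/2}\asymp k_*$ queries. □

**Lemma 9.** *Let $D=\mathbb R^n_+$, and let the prior be arbitrary. The expected number of queries in rounds $t\le m_0$ with $t<T_B$ is $\lesssim\ln^nm_0$.*

*Proof.* Put $\eta=1/m_0$. Cover $[-1,1]$ by $(-\eta,\eta)$ and the intervals $\pm[a,2a)$ with $a=2^j\eta\le1$, $j\ge0$. Products of these intervals divide the hypotheses, normalized by $\|h\|_\infty=1$, into $\lesssim\ln^nm_0$ cells.

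Fix a nonempty cell $Z$. Among the instances in the interior of $\mathbb R^n_+$, let $E'$ consist of those on which *some* $h\in Z$ is negative, and let $E$ consist of those on which *every* $h\in Z$ is negative. We claim that

$$\mu(E')\lesssim\mu(E)+\eta.\tag{11}$$

Let $I_+$ and $I_-$ be the sets of coordinates whose intervals are $[a_i,2a_i)$ and $-[a_i,2a_i)$, respectively. By the normalization, some $a_j$ exceeds $\frac12$. For $x\in E'\cap(0,1]^n$ put

$$\alpha=\sum_{i\in I_+}a_ix_i,\qquad\beta=\sum_{i\in I_-}a_ix_i.$$

Then $\alpha<2\beta+n\eta$. There are two cases.

- If $\beta<n\eta$, then $\alpha+\beta<4n\eta$, so $x_j<8n\eta$. Such instances have volume at most $8n\eta$.
- If $\beta\ge n\eta$, then $\alpha<3\beta$. Divide all coordinates of $x$ outside $I_-$ by 8. The resulting $x'$ satisfies $\langle h,x'\rangle\le(2\alpha+n\eta)/8-\beta<0$ for all $h\in Z$, so $x'\in E$. Such instances therefore have volume at most $8^n\operatorname{Vol}(E\cap(0,1]^n)$.

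This proves (11).

Now count the rounds $t\le\min\{m_0,T_B\}$ with the instance in $E'$ and a member in $Z$. If $\mu(E)\ge\eta$, their expected number is $\lesssim1$ by (11) and Lemma 3. If $\mu(E)<\eta$, it is at most $m_0\mu(E')\lesssim1$. Every query before round $T_B$ has a member voting negative, so it is counted for some cell. Summing over the cells completes the proof. □
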